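# When Is an Algebraic Arc Search a Geodesic Search?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods along geodesics are implemented by searching along a line or a parabola and restoring the constraints. We ask for which Riemannian metrics these arcs, or algebraic arcs of any degree, can be true geodesics. In dimension at least two, we show that a smooth metric whose geodesics are algebraic of bounded degree in a coordinate system has algebraic coefficients. We then consider complete analytic metrics of finite volume. If, in a single analytic coordinate system, a set of geodesics of positive measure is algebraic, then either all geodesics are closed, or the metric is flat, or it is locally symmetric of rank one and negative curvature. For a compact connected manifold defined by regular algebraic constraints, the tangent-restoration arcs can all be geodesics only for the round metrics of a sphere, of SO(3), and of $\mathbb{RP}^7$.

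**Key Words.** Nonlinearly constrained optimization, Riemannian manifolds, geodesic search, restoration, algebraic curves, Beltrami's theorem.

## 1. Introduction

This paper is concerned with the curves along which feasible descent methods move when they are applied to the problem

$$\min\{f(x)\mid x\in\mathbb R^n,\ c(x)=0\}. \tag{1}$$

The map $c$ is smooth on an open subset of $\mathbb R^n$, takes its values in $\mathbb R^m$, and has $0$ as a regular value. We call a connected component $C$ of $c^{-1}(0)$ a *constraint manifold*. Throughout, smooth means $\mathscr C^\infty$, and the dimension $d=n-m$ is at least 2.

In Ref. 1, Gabay endows $C$ with a Riemannian metric $\gamma$, which the user is free to choose, and analyzes methods that search along its geodesics. Their implementation rests on a right inverse $A_x^-$ of the Jacobian of $c$ at $x$ and on a $d\times n$ matrix $Z_x$ of full rank with $Z_xA_x^-=0$. The formula

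$$z=Z_x(y-x),\qquad y\in C, \tag{2}$$

defines coordinates around $x$, with inverse $\theta_x$. A tangent step in the direction $u$, followed by a restoration, describes the arc

$$\tau\mapsto\theta_x(\tau Z_xu)=x+\tau u+A_x^-w(\tau). \tag{3}$$

In a variant (Ref. 1, Remark 5.4), a parabola replaces the tangent line.

Section 5.1 of Ref. 1 identifies (3) with the geodesic of a metric built from $Z_x$. This identification fails in general, because the matrix of that metric is known to be the identity only at the center of the coordinate system. It does suggest a question. Can the metric and the coordinates be chosen so that such an arc search is exact? If lines and parabolas do not suffice, do algebraic curves of higher degree?

The algebraic setting covers the usual implementations. When $c$ is polynomial, the coordinate systems (2) are related by algebraic maps. The arcs (3), their parabolic variants, and the arcs obtained by nearest-point projection (see Absil and Malick, Ref. 2) are then algebraic in every one of these systems.

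The answer is known for special curves. By Beltrami's theorem (Ref. 3), the geodesics are straight lines in some coordinates only if the curvature is constant. Khovanskii (Ref. 4) reached the same conclusion for circles in the plane, and Timorin (Ref. 5) treated circles for Kähler metrics in real dimension four. With the Euclidean metric and orthogonal restoration, the arcs (3) are normal sections. Submanifolds with geodesic normal sections were studied by Chen and Verheyen (Ref. 6) and shown to be helical in Ref. 7. Geodesics of a given algebraic metric have been examined through differential algebra by Jaoui (Ref. 8) and by de Korte, Mukhina, and Pilatus (Ref. 9). We know of no classification for curves of unrestricted degree and an unknown metric.

In this paper, we obtain one for complete metrics under a recurrence assumption, which holds whenever the volume is finite. For an analytic metric, it suffices that a set of geodesics of positive measure be algebraic in one analytic coordinate system, however small its domain. Then all geodesics are closed, or the metric is flat, or it is locally symmetric of rank one and negative curvature (Theorem 4.1).

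In Section 2, we define algebraic arcs and show that, for an analytic metric, either all geodesics are algebraic or almost none is. In Section 3, we prove that algebraic geodesics of bounded degree force the metric to be algebraic. Section 4 contains the main theorem, with examples showing that each alternative occurs and that recurrence cannot be dropped. In Section 5, we return to compact constraint manifolds and to the arcs (3).

## 2. Algebraic Arcs

**2.1. Definitions.** In Sections 2 to 4, $(C,\gamma)$ is any connected Riemannian manifold of dimension $d\ge2$. Its unit tangent bundle $SC$ is connected. We write $x_u(t)$ for the geodesic with initial velocity $u\in SC$, and $\varphi_tu=\dot x_u(t)$.

A set is *null* if it has measure zero. We often use the fact that an analytic function on a connected manifold which vanishes on a nonnull set vanishes identically.

**Definition 2.1.** An arc in $\mathbb R^d$ is *algebraic of degree at most $D$* if each pair of its coordinates satisfies a nonzero polynomial equation of degree at most $D$.

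Every arc of a real algebraic curve has this property for some $D$.

A *Nash function* is a smooth function with semialgebraic graph; such functions are analytic. A continuous function on an open box which satisfies a nonzero polynomial equation has a semialgebraic graph. Indeed, it is one of the root functions on each open cell of a cylindrical decomposition. The complexity of its graph is bounded in terms of the degree of the equation and the number of variables. For these facts and for the Tarski–Seidenberg elimination theorem, see Ref. 10.

**2.2. An Alternative for Analytic Metrics.** The following use of Wronskians is familiar from the theory of extactic curves (see Pereira, Ref. 11).

**Proposition 2.1.** Let $\gamma$ be an analytic metric on a connected open set $\Omega\subset\mathbb R^d$. Then exactly one of the following holds.

(a) There is a $D$ such that all geodesic segments in $\Omega$ are algebraic of degree at most $D$.

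(b) For almost every $u\in S\Omega$, for every $D$, and for every algebraic arc $\Gamma$ of degree at most $D$, there is a $\kappa>0$ such that

$$\operatorname{dist}(x_u(t),\Gamma)\ge\kappa\,t^{D(D+3)/2}\qquad\text{for small }t>0. \tag{4}$$

**Proof.** There are $N=(D+1)(D+2)/2$ monomials of degree at most $D$ in two coordinates $z^i,z^j$. Let $W_{ijD}(u)$ be the Wronskian, at $t=0$, of their restrictions to $x_u(t)$. It is an analytic function on $S\Omega$.

Suppose that, for some $D$, all the $W_{ijD}$ vanish identically. Analytic functions with identically vanishing Wronskian are linearly dependent, so (a) holds.

Otherwise, choose for each $D$ a pair $i,j$ with $W_{ijD}\not\equiv0$. For almost every $u$, none of the chosen functions vanishes at $u$. Given $\Gamma$, let $F(z^i,z^j)\ne0$ be a polynomial of degree at most $D$ which vanishes on it. Then $F(x_u(t))$ vanishes at $t=0$ to order at most $N-1=D(D+3)/2$. Since $F$ is locally Lipschitz, (4) follows. The two cases exclude each other. □

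**2.3. Families of Algebraic Functions.** Let $I$ be a bounded open interval and $\mathscr P$ a smooth manifold. We call a smooth function $y(s,p)$ on $I\times\mathscr P$ *admissible* if there is a $D$ such that, for every $p$, some nonzero polynomial $F$ of degree at most $D$ satisfies

$$F(s,y(s,p))=0,\qquad s\in I. \tag{5}$$

No algebraic dependence on $p$ is required. In particular, every smooth function of $p$ alone is admissible.

**Lemma 2.1.** Admissibility is preserved by substitution into Nash functions of several variables, by $\partial_s$, and by differentiation along any smooth vector field $\xi$ on $\mathscr P$. Any two admissible functions satisfy, for each $p$, a nonzero polynomial equation whose degree is bounded independently of $p$.

**Proof.** The graphs of the functions $y(\cdot,p)$ are semialgebraic of bounded complexity. Elimination therefore gives every assertion except the one about $\xi$.

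Since $y(\cdot,p)$ is analytic, the polynomials satisfying (5) are the multiples of an irreducible polynomial $F_p$, of degree $e(p)\le D$. Moreover, $\partial_yF_p(s,y(s,p))$ is not identically zero in $s$.

A pointwise limit of functions satisfying equations of degree at most $k$ satisfies such an equation, as one sees by normalizing the coefficients. Thus $e$ is lower semicontinuous. Being bounded and integer valued, it is locally constant on a dense open set.

On that set, form the Gram matrix of the monomials in $(s,y(s,p))$ of degree at most $e(p)$, in $L^2$ of a compact subinterval. Its kernel has dimension one, so $F_p$ can locally be chosen smooth in $p$. Differentiating (5), we get

$$\partial_yF_p(s,y)\,\xi y=-(\xi F_p)(s,y).$$

By elimination, $\xi y(\cdot,p)$ satisfies an equation whose degree is bounded in terms of $D$. The limit argument extends this bound to every $p$. □

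## 3. Metrics with Algebraic Geodesics

**3.1. The Metric Is Algebraic.** The proof of the next theorem combines two classical devices. The first is the invariant volume behind Painlevé's integral for geodesically equivalent metrics (see Ref. 12). The second is Siegel's counting argument for algebraic dependence (Ref. 13).

**Theorem 3.1.** Let $\gamma$ be a smooth metric on an open set $\Omega\subset\mathbb R^d$, $d\ge2$, whose geodesic segments are all algebraic of degree at most $D$. Then its coefficients $g_{ij}$ are Nash functions near every point.

**Proof.** Fix $z_0\in\Omega$. We first show that the $g_{ij}$ are algebraic along the geodesics through $z_0$.

Fix a direction at $z_0$, and number the coordinates so that its first component is nonzero. Write $z=(s,y)$, with $y\in\mathbb R^{d-1}$. The nearby geodesics are graphs $y=Y(s,p)$ over an interval $I$, where $p$ consists of the position and the slope at $s=z_0^1$. By hypothesis, the components of $Y$ are admissible. The map

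$$(s,p)\mapsto(s,y,w)=(s,Y,\partial_sY)$$

is a diffeomorphism onto its image. Its Jacobian matrix and the inverse matrix have admissible entries. By Lemma 2.1, the operators $\partial/\partial w^j$, taken at fixed $(s,y)$, therefore preserve admissibility.

Put $w^1=1$ and $g=(g_{ij})$. The graphs are the extremals of the Lagrangian

$$L=\Big(\sum_{i,j}g_{ij}(z)w^iw^j\Big)^{1/2}.$$

The matrix $L\,L_{ww}$ is the Schur complement of $L^2$ in the matrix of $\gamma$ in the basis $(1,w),e_2,\dots,e_d$. Hence $\det L_{ww}=L^{-(d+1)}\det g$. By Liouville's theorem in the canonical variables $(y,L_w)$, the quantity

$$\frac{\det g}{L^{d+1}}\ \det\frac{\partial(Y,\partial_sY)}{\partial p} \tag{6}$$

does not depend on $s$. So $L^{-(d+1)}\det g$ is admissible. Raising it to the power $-2/(d+1)$, we find that

$$\sum_{i,j}q_{ij}(z)w^iw^j,\qquad q=(\det g)^{-2/(d+1)}g, \tag{7}$$

is admissible. Differentiating (7) with respect to $w^2,\dots,w^d$ and subtracting, we see that each $q_{ij}$ is admissible. Since

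$$g=(\det q)^{-2/(d-1)}q,$$

so is each $g_{ij}$.

Now fix $i,j$, and put $\Phi(z)=(z,g_{ij}(z))\in\mathbb R^{d+1}$. The sphere of directions at $z_0$ is compact. Hence there are a geodesic ball $B$ about $z_0$ and an integer $D_1$ with the following property. On each diameter of $B$, one coordinate $s$ is a regular parameter, and each of the other $d$ components of $\Phi$ satisfies with $s$ an equation of degree at most $D_1$.

On such a diameter, the components of $\Phi$ generate a function field of degree at most $D_1^d$ over $\mathbb C(s)$. Each component has at most $D_1^d$ poles on the associated compact Riemann surface. Let $K=(d+1)D_1^d$. If $P$ is a polynomial of degree at most $N$, then $P\circ\Phi$ has at most $KN$ poles. So it vanishes on the whole diameter if it vanishes at $z_0$ to order greater than $KN$.

For large $N$, we have

$$\binom{N+d+1}{d+1}>\binom{KN+d}{d}.$$

There is then a polynomial $P\neq0$ of degree at most $N$ such that all derivatives of $P\circ\Phi$ of order at most $KN$ vanish at $z_0$. It follows that $P(z,g_{ij}(z))=0$ on $B$. Since $g_{ij}$ is smooth, it is Nash near $z_0$. □

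**3.2. Relations along Complete Geodesics.** A coordinate system need not extend along a geodesic. We therefore transfer the algebraic information to functions which are defined intrinsically.

Let $(C,\gamma)$ be complete and analytic. Given $u\in SC$, let $J_2,\dots,J_d$ be Jacobi fields along $x_u$ which vanish at $t=0$ and whose initial derivatives form an orthonormal basis of $u^\perp$. Define

$$\Sigma(u,t)=\sum_i\|J_i(t)\|^2,\qquad \Delta(u,t)=\det\big(\gamma(J_i(t),J_k(t))\big),\qquad E(u,t)=\|\nabla_u\Sigma(u,t)\|^2. \tag{8}$$

The last gradient is taken on $SC$, for the Sasaki metric, at fixed $t$. These functions do not depend on the basis and are analytic on $SC\times\mathbb R$. The zeros $t\ne0$ of $\Delta(u,\cdot)$ are the conjugate times.

By a *curvature invariant* $h(u)$ we mean an $O(d)$-invariant polynomial in the components, in an orthonormal frame, of $u$, of the curvature tensor $R$, and of finitely many covariant derivatives of $R$.

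**Proposition 3.1.** Let $(C,\gamma)$ be complete and analytic. Suppose that, in one analytic coordinate system, all geodesic segments are algebraic of bounded degree. Let $f_1,f_2$ be chosen among $\Sigma$, $\Delta$, $E$, the functions $h(\varphi_tu)$, and the derivatives of all these with respect to $t$. Then, for every $u\in SC$, the functions $f_1(u,\cdot)$ and $f_2(u,\cdot)$ satisfy a nonzero polynomial equation on $\mathbb R$.

**Proof.** By Theorem 3.1, we may work in a coordinate box on which $g$ is Nash. Choose a unit vector there with positive first component, a small neighborhood $\mathscr P$ of it in $SC$, and a small interval $I$ about the first coordinate of its base point. The equation $z^1(x_u(t))=s$ defines $t=\tau(s,u)$ and identifies $I\times\mathscr P$ with an open set $\mathscr O\subset SC\times\mathbb R$. We use this identification to speak of admissible functions on $\mathscr O$.

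The coordinates $z$ of $x_u(t)$ are admissible, and $\partial_t=\|\partial_sz\|_\gamma^{-1}\partial_s$ preserves admissibility. Let $\xi$ be a vector field on $\mathscr P$. Write $\xi_s$ and $\xi_t$ for differentiation along $\xi$ at fixed $s$ and at fixed $t$, and let $\pi:SC\to C$ be the projection. By the chain rule and the first variation formula,

$$\xi_t=\xi_s-(\xi_s\tau)\,\partial_t,\qquad \xi_s\tau=\gamma(\xi_sz,\partial_tz)-\gamma(\pi_*\xi,u). \tag{9}$$

Thus $\xi_s\tau$ is admissible, although $\tau$ need not be. Consequently $\xi_t$ preserves admissibility.

The fields $J_i$ are of the form $\xi_tz$, with $\xi$ tangent to the fibers of $\pi$. Hence the three functions (8) are admissible. So is $h(\varphi_tu)$, which is a Nash function of $(z,\partial_tz)$.

By Lemma 2.1, there is a $D$ such that $f_1$ and $f_2$ satisfy an equation of degree at most $D$ for each $u\in\mathscr P$. The Wronskian in $t$ of the monomials of degree at most $D$ in $f_1,f_2$ therefore vanishes on $\mathscr O$. Being analytic, it vanishes on $SC\times\mathbb R$, which proves the assertion. □

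## 4. Classification

**4.1. Two Auxiliary Results.** The first one converts recurrence into periodicity.

**Lemma 4.1.** Let $y:\mathbb R\to\mathbb R$ be analytic and nonconstant.

(a) If $F(y,y')=0$ for a polynomial $F\ne0$, and $y'$ has infinitely many zeros, then $y$ is periodic.

(b) If $y$ is periodic, and an analytic function $\tilde y$ on $\mathbb R$ satisfies $F(y,\tilde y)=0$ for a polynomial $F\neq0$, then $\tilde y$ is periodic.

**Proof.** (a) We may take $F$ irreducible. Since $y$ is nonconstant, $F$ involves its second variable and is not a multiple of it. So there is a finite set $V$ such that, for $b\notin V$, the polynomial $F(b,\cdot)$ is nonzero and has only simple nonzero roots.

Between consecutive zeros of $y'$, the function $y$ passes monotonically from one element of $V$ to another. Hence some $b\notin V$ is attained infinitely often. At two of these times, $t_1$ and $t_2$, the derivative $y'$ equals the same root of $F(b,\cdot)$. By the implicit function theorem, $y$ solves the same equation $y'=\psi(y)$ near both times. Uniqueness and analyticity give the period $t_2-t_1$.

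(b) Let $T$ be a period of $y$. The translates $\tilde y(\cdot+kT)$ are roots of the nonzero polynomial $F(y,\cdot)$ over the integral domain of analytic functions. Two of them must coincide. □

The second result concerns geodesic orbit spaces. The fact that their abelian ideals consist of Killing fields of constant length is due to Nikonorov (Ref. 14), and their structure on $\mathbb R^d$ is studied in Ref. 15. We include a proof of the statement that we need.

**Proposition 4.1.** Let $M$ be a complete, simply connected Riemannian manifold without conjugate points, and let $G$ be the identity component of its isometry group. Suppose that

$$\varphi_tu\in Gu\qquad\text{for all }u\in SM,\ t\in\mathbb R. \tag{10}$$

Then $M$ is the product of a Euclidean space and a symmetric space of noncompact type, where either factor may be a point.

**Proof.** The group $G$ respects the de Rham decomposition. After removing the Euclidean factor, we may assume that $M$ has no nonzero parallel vector field. By (10), $G$ is transitive, and every $G$-invariant function or subset of $SM$ is invariant under $\varphi_t$.

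We first show that the Lie algebra $\mathfrak g$ of Killing fields is semisimple. Let $\mathfrak a$ be an abelian ideal. Its values form a $G$-invariant integrable distribution. By (10), a geodesic tangent to this distribution remains so; hence the leaves are totally geodesic.

Let $Y\in\mathfrak a$ be nonzero. Then $\nabla_YY$ is tangent to the leaves, while for every $Y'\in\mathfrak a$,

$$\gamma(\nabla_YY,Y')=-\gamma(\nabla_{Y'}Y,Y)=-\gamma(\nabla_YY',Y)=0.$$

Thus $\nabla_YY=0$. The integral curves of $Y$ are geodesics, and $\|Y\|$ is constant.

Put $A=\nabla Y$, a skew-symmetric operator. The Killing identity $\nabla_XA=R(X,Y)$ shows that $A$ is parallel along these geodesics. Differentiating $AY=0$ gives

$$R(X,Y)Y=-A^2X.$$

If $A\ne0$ at some point, the Jacobi operator along the integral curve through that point is parallel and has a positive eigenvalue. This produces conjugate points. So $A=0$ and $Y$ is parallel, a contradiction. Hence $\mathfrak g$ is semisimple.

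Write $M=G/H$, with $H$ compact. We use the structure theory of semisimple groups (Ref. 16, Chapter VI). There is a Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$ such that $H$ lies in the connected subgroup $K$ with Lie algebra $\mathfrak k$. Moreover, $K=\mathbb R^l\times K_0$ with $K_0$ compact, and $M$ is diffeomorphic to $\mathfrak p\times\mathbb R^l\times K_0/H$. Since $M$ has no conjugate points, it is contractible. Therefore $H=K_0$.

If $l>0$, the factor $\mathbb R^l$ gives a nonzero tangent vector fixed by $H$, and hence a $G$-invariant vector field $Y\ne0$. By (10), $\gamma(Y,\dot x_u)$ is constant along each geodesic. So $Y$ is a Killing field, and it is central in $\mathfrak g$, which is impossible.

Thus $H=K$. The Cartan involution induces a diffeomorphism of $G/K$ which normalizes $G$ and has differential $-I$ at the base point. It is therefore an isometry, and $M$ is symmetric. The absence of conjugate points excludes compact factors. □

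**4.2. Main Theorem.** A vector $u\in SC$ is *recurrent* if $\varphi_{t_k}u\to u$ for some sequence $t_k\to+\infty$. If $C$ is complete and has finite volume, in particular if it is compact, almost every vector is recurrent by Poincaré's theorem.

We consider two hypotheses.

**(A)** The manifold and the metric are analytic. In some analytic coordinate system, the unit vectors $u$ for which an initial segment of $x_u$ is algebraic form a nonnull set.

**(S)** The metric is smooth. The manifold is covered by smooth coordinate systems, in each of which all geodesic segments are algebraic of bounded degree.

**Theorem 4.1.** Let $(C,\gamma)$ be a complete connected Riemannian manifold of dimension $d\ge2$ whose recurrent vectors form a nonnull set. Assume (A) or (S). Then one of the following holds.

(i) The universal cover of $C$ is compact, and all its geodesics are closed, with a common period.

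(ii) The metric is flat.

(iii) The universal cover is a symmetric space of noncompact type and rank one.

**Proof.** Under (S), Theorem 3.1 makes the metric analytic in each coordinate system. The changes of coordinates are isometries between analytic metrics, so they are analytic. Under (A), case (a) of Proposition 2.1 holds in some connected coordinate domain. In both cases, Proposition 3.1 applies.

Let $\mathscr E$ be the set of $u\in SC$ for which $\Sigma(u,\cdot)$ is periodic. We distinguish two cases.

*Case 1: $\mathscr E$ is nonnull.* We have $\Sigma(u,t)=(d-1)t^2+O(t^3)$. So a period $T_0>0$ of $\Sigma(u_0,\cdot)$ is a nondegenerate critical point of that function. By the implicit function theorem, the pairs $(u,T)$ near $(u_0,T_0)$ for which $T$ is a period of $\Sigma(u,\cdot)$ lie on the graph of an analytic function $T(u)$, defined on a connected open set.

Countably many of these graphs contain all such pairs. For one of them, the identity

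$$\Sigma(u,t+T(u))=\Sigma(u,t),\qquad t\in\mathbb R, \tag{11}$$

holds on a nonnull set of $u$, and hence on the whole domain of $T$. Iterating (11) and differentiating along a vector $\xi$ tangent to $SC$ at $u$, we obtain

$$(\xi\Sigma)(u,t+kT)=(\xi\Sigma)(u,t)-k\,(\xi T)\,\partial_t\Sigma(u,t),\qquad k\in\mathbb Z. \tag{12}$$

By Proposition 3.1 and Lemma 4.1(b), $E(u,\cdot)$ is periodic. Thus the left side of (12) is bounded in $k$, which forces $\xi T=0$. So $T$ is constant.

Now $\Sigma(u,T)=0$ on an open set, and therefore on all of $SC$. This means that $u\mapsto x_u(T)$ has zero derivative on each unit tangent sphere. These spheres are connected, so

$$x_u(T)=x_{-u}(T)=x_u(-T).$$

Replacing $u$ by $\varphi_tu$, we see that every geodesic has period $2T$. The same argument applies in the universal cover, whose diameter is then at most $T$. This is (i).

*Case 2: $\mathscr E$ is null.* Let $h$ be a curvature invariant, let $u\notin\mathscr E$ be recurrent, and put $y(t)=h(\varphi_tu)$. Then $y(t_k+t)\to y(t)$ for every $t$.

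If $y$ is nonconstant, it cannot be eventually monotone, so $y'$ has infinitely many zeros. By Proposition 3.1 and Lemma 4.1, first $y$ and then $\Sigma(u,\cdot)$ is periodic. This contradicts $u\notin\mathscr E$. Hence the derivative of $h$ along the flow vanishes on a nonnull set, and so everywhere.

Pass to the universal cover $M$, and fix $u$ and $t$. All curvature invariants agree at $u$ and at $\varphi_tu$, and invariant polynomials separate the orbits of $O(d)$. So, for each $k$, some linear isometry between the two tangent spaces carries $u$ to $\varphi_tu$ and preserves $R,\nabla R,\dots,\nabla^kR$. By compactness, one linear isometry does so for all $k$.

Since $M$ is analytic, complete, and simply connected, this map is the differential of an isometry of $M$ (Ref. 17, Chapter VI). The orbits of the isometry group in $SM$ are closed submanifolds whose components are orbits of the identity component. This proves (10).

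Suppose that $M$ has conjugate points. Then there are a length $t_0$ and a nonempty open set of vectors $u$ such that the index form of $x_u$ on $[0,t_0]$ takes a negative value. By (10), the same is true on each interval $[kt_0,(k+1)t_0]$. By the Morse index theorem (Ref. 18), $\Delta(u,\cdot)$ has infinitely many zeros, and so does its derivative. Proposition 3.1 and Lemma 4.1 show that $\Delta(u,\cdot)$, and then $\Sigma(u,\cdot)$, is periodic. This is impossible on an open set, since $\mathscr E$ is null.

By Proposition 4.1, $M$ is a symmetric space of nonpositive curvature. Suppose that it is not flat and has rank at least 2. Choose $u$ with nonzero Jacobi operator. Since $u$ is tangent to a flat plane, this operator also has a kernel in $u^\perp$. Therefore

$$\Sigma(u,t)=a\,t^2+\sum_i\lambda_i^{-2}\sinh^2(\lambda_it), \tag{13}$$

where $a\ge1$, the $\lambda_i$ are positive, and the sum is nonempty. Both $t$ and $e^{2\lambda_1t}$ are linear combinations of derivatives of (13). By Proposition 3.1, all these derivatives are algebraic over the field generated by (13). But $t$ and $e^{2\lambda_1t}$ are algebraically independent. This contradiction leaves (ii) and (iii). □

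**4.3. Examples.**

**Example 4.1.** *Flat and Hyperbolic Metrics.* Every metric of type (ii) or (iii) satisfies (A) and (S). This is clear in the flat case. In case (iii), the adjoint representation embeds the universal cover in the positive-definite matrices. The geodesics become curves $Qe^{tX}Q^T$, where the eigenvalues of $X$ lie in a set $\{0,\pm\lambda,\pm2\lambda\}$. Their entries are Laurent polynomials of bounded degree in $e^{\lambda t}$, and suitable entries serve as local coordinates.

**Example 4.2.** *Nonsymmetric Metrics of Type (i).* Let $\zeta$ be the last coordinate on the unit sphere $S^d$, and let $\gamma^E$ be the round metric. Consider the Zoll metrics (Ref. 19, Chapter 4)

$$\gamma=\gamma^E+\frac{2\eta+\eta^2}{1-\zeta^2}\,d\zeta^2,\qquad \eta(\zeta)=\zeta\sum_{k=1}^N\rho_k\Big[\big(1+b_k(1-\zeta^2)\big)^{-1/2}-1\Big]. \tag{14}$$

Here $b_k>0$, the $\rho_k$ are rational, and $|\eta|<1$ on $[-1,1]$. Related profiles occur in the superintegrable Zoll surfaces of Valent (Ref. 20). The metric is analytic, because $\eta(\pm1)=0$.

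Each geodesic lies in a totally geodesic 2-sphere through the poles. Let $\vartheta$ be the longitude on that sphere, and let $a\in(0,1)$ be the Clairaut constant of the geodesic. In the parameter $\tau$ defined by $dt=(1+\eta)\,d\tau$, we have

$$\zeta=\sqrt{1-a^2}\,\sin\tau,\qquad d\vartheta/d\tau=a(1+\eta)/(1-\zeta^2).$$

Put $v=\sqrt{1-a^2}\cos\tau$, so that $dv=-\zeta\,d\tau$ and $1-\zeta^2=a^2+v^2$. Integration gives

$$\vartheta=\vartheta_0(\tau)-\sum_k\rho_k(\psi_{b_k}-\psi_0),\qquad \psi_b=\arctan\frac{v}{a\sqrt{1+b(a^2+v^2)}},$$

where $\vartheta_0$ is the longitude along a great circle. Hence $e^{i\vartheta}$ is an algebraic function of $e^{i\tau}$, and (A) holds.

The curvature of the 2-sphere is $(1+\eta-\zeta\eta')/(1+\eta)^3$. Inspecting the lowest-order term of $\eta$ at $\zeta=0$ shows that it is constant only if $\eta=0$. So alternative (i) contains nonsymmetric metrics in every dimension $d\ge2$.

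**Example 4.3.** *Recurrence Is Needed.* The metric $(1+|z|^2)|dz|^2$ on $\mathbb R^d$ is complete. By Maupertuis' principle, its geodesics are trajectories of $z''=z$, hence lines or hyperbolas. Its scalar curvature is negative at the origin and tends to zero at infinity. None of (i), (ii), (iii) holds.

## 5. Compact Constraint Manifolds

**5.1. Arbitrary Algebraic Arcs.** The gradients of the constraints trivialize the normal bundle of a constraint manifold. Its tangent bundle is therefore stably trivial, which shortens the list.

**Theorem 5.1.** Let $C$ be a compact constraint manifold of dimension $d\ge2$, with a metric satisfying (A) or (S). Then either the metric has constant nonpositive curvature, or all geodesics are closed and the universal cover of $C$ is a homotopy sphere.

**Proof.** Apply Theorem 4.1. In case (iii), suppose that the curvature is not constant. The compact dual of the universal cover is then $\mathbb{CP}^k$ or $\mathbb{HP}^k$, with $k\ge2$, or the Cayley plane. Each has a nonzero real Pontryagin class of positive degree (Ref. 21). Dual curvature tensors differ only in sign, so the corresponding Pontryagin form on $C$ is nonzero. It is parallel, hence harmonic, and so it is not exact. This contradicts stable triviality.

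In case (i), let $M$ be the universal cover. We argue along the lines of the Bott–Samelson theorem (Ref. 19, Chapter 7). Choose two distinct points of $M$ which are not conjugate along any geodesic. The geodesics joining them arise from finitely many by adding periods, and each added period raises the index. By Morse theory, the Betti numbers of the loop space of $M$ are bounded, over every field.

McCleary (Ref. 22) proved that, for a simply connected finite complex, these numbers are unbounded over $\mathbb F_p$ whenever the cohomology algebra over $\mathbb F_p$ needs at least two generators. Hence, for each prime $p$,

$$H^*(M;\mathbb F_p)=\mathbb F_p[\alpha]/(\alpha^{q+1}),\qquad \deg\alpha=a\ge2,\quad aq=d,$$

where $a$ and $q$ may depend on $p$.

If $a$ is odd, then $q=1$. For odd $p$, this follows from graded commutativity. For $p=2$, it follows from $\alpha^2=Sq^1Sq^{a-1}\alpha$ and $H^{2a-1}=0$.

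Suppose that $q>1$ for some prime. Then $d$ is even, and $a$ is even for every prime. Since the Euler characteristic is $q+1$, the number $q$ does not depend on the prime. Choose $p$ dividing $q$. The nonzero top class $\alpha^q=(\alpha^{q/p})^p$ is then the value of a Steenrod operation of positive degree.

However, $M$ has stably trivial normal bundle. The Pontryagin–Thom construction gives a map of degree one from a sphere to an iterated suspension of $M$. So every such operation into the top degree vanishes, a contradiction. Thus $q=1$ for all $p$, and the simply connected manifold $M$ is a homotopy sphere. □

**Corollary 5.1.** Let $C$ be a compact analytic constraint manifold with $\pi_i(C)\neq0$ for some $2\le i<d$. Then, for every analytic metric and every connected analytic coordinate domain, the lower bound (4) holds for almost every direction.

**Proof.** Otherwise (A) holds, by Proposition 2.1. By Theorem 5.1, the universal cover is then contractible or a homotopy sphere. □

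The corollary applies to the orthogonality constraints $X^TX=I$, with $X\in\mathbb R^{k\times r}$, $k\ge4$, and $2\le r\le k$. One takes $i=k-r$ if $r\le k-2$, and $i=3$ otherwise. It also applies to every product of two or more spheres of positive dimension which are not all circles.

**5.2. Tangent-Restoration Arcs.** The arcs (3) have an additional property: their initial direction can be read from the chord. This eliminates metrics such as (14) with $\eta\ne0$.

A compact Riemannian manifold is a *Blaschke manifold* if its injectivity radius equals its diameter. The link between helical submanifolds and Blaschke manifolds goes back to Sakamoto (Ref. 23). We use the theorem of Green, Berger, Kazdan, Weinstein, and Yang (Refs. 19 and 24): a Blaschke manifold whose universal cover is a homotopy sphere is a round sphere or a round real projective space.

**Theorem 5.2.** Let $C$ be a compact constraint manifold of dimension $d\ge2$ defined by a Nash map $c$, for instance a polynomial map. Let $\gamma$ be a smooth metric, and choose a right inverse $A_x^-$ at each point, in an arbitrary way. Suppose that every arc (3) is, near $\tau=0$, a reparametrized geodesic. Then $(C,\gamma)$ is a round $S^d$, a round $\mathbb{RP}^3=SO(3)$, or a round $\mathbb{RP}^7$. Each of these occurs.

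**Proof.** Near each of its points, a geodesic $x_u$ is a Nash arc. The Zariski closure of this arc is an irreducible curve $\Gamma_u$. It is locally constant along the geodesic, so it contains the whole geodesic. The compact set $\Gamma_u\cap C$ consists of finitely many points and smooth arcs of finite length. The geodesic must traverse one of these arcs twice in the same direction, so it is closed.

By Wadsley's theorem (Ref. 25), the geodesics have a common period; let $T$ be the least one. The geodesic flow is then an effective circle action on the connected manifold $SC$. Hence $T$ is the least period of $x_u$ for a dense set of vectors $u$.

For every unit vector $u$ at $x$, the condition

$$Z_x(y-x)\in\mathbb R\,Z_xu \tag{15}$$

is affine in $y$ and holds on the arc (3). It therefore holds on $\Gamma_u$.

Take $u$ with least period $T$, and let $y=x_u(t)$ with $0<t<T/2$. Except for finitely many $t$, the point $y$ is nonsingular on $\Gamma_u$, and $Z_x(y-x)\neq0$. Since $Z_x$ is injective on the tangent space, (15) shows that every geodesic from $x$ to $y$ starts in the direction $\pm u$.

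Moreover, $x_u$ passes through $y$ only once per period. A second passage in the same direction would shorten the period. A passage in the opposite direction would give $x_u(t_1-t)\equiv x_u(t)$ for some $t_1$, and hence zero velocity at $t_1/2$. So the distance from $x$ to $y$ is $\min(t,T-t)=t$.

By continuity, all geodesics minimize up to length $T/2$, and by periodicity none minimizes further. Thus $C$ is a Blaschke manifold.

In a fixed coordinate system (2), the arcs (3) are algebraic of bounded degree, since they lie in sections of $C$ by affine subspaces. So (S) holds. A compact manifold of nonpositive curvature has geodesics which are not closed. Theorem 5.1 therefore shows that the universal cover of $C$ is a homotopy sphere, and $C$ is a round $S^d$ or $\mathbb{RP}^d$. Finally, by Adams' computation of $KO(\mathbb{RP}^d)$ (Ref. 26), the tangent bundle of $\mathbb{RP}^d$, $d\ge2$, is stably trivial only for $d=3$ and $d=7$.

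Conversely, consider the unit sphere, the group $SO(3)\subset\mathbb R^9$, and $\mathbb{RP}^7$ embedded as the rank-one orthogonal projectors among symmetric $8\times8$ matrices. Use the induced metric and the pseudo-inverse. In each case, $|y-x|^2$ is a function of the geodesic distance. Its gradient on $C$ with respect to $x$ is $-2$ times the tangential component of $y-x$. So this component is tangent to the geodesic from $x$ to a nearby $y$, and the arcs (3) are geodesics.

The first two examples are defined by the usual quadratic constraints. The normal bundle of the third is stably trivial and has rank greater than 7, so it is trivial. Approximating a normal frame by polynomials and projecting gives a Nash normal frame $\nu_i$. If $\Pi$ denotes nearest-point projection, the Nash functions

$$c_i(y)=\langle y-\Pi y,\nu_i(\Pi y)\rangle$$

define $\mathbb{RP}^7$ regularly in a tubular neighborhood. □

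## 6. Conclusions

We have examined whether the freedom to choose the metric and the coordinates can make an algebraic arc search follow geodesics exactly. For analytic metrics on a compact manifold, this is possible on a set of directions of positive measure only if all geodesics are closed, or the metric is flat, or it is locally symmetric of rank one and negative curvature. For the orthogonality constraints considered in Section 5.1, no analytic metric and no analytic coordinates allow it, whatever the degree of the arcs.

Two questions remain. We have not determined which metrics with closed geodesics have algebraic geodesics; Example 4.2 shows that they need not be symmetric. Nor have we classified the complete metrics without recurrence. Theorem 3.1 still applies to them, but Example 4.3 shows that their list is longer.
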